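# ON THE DETERMINATION OF A SMOOTH POSITIVE DENSITY BY ITS CUBES OF GIVEN PROBABILITIES

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

**The result.** By a cube we mean a set $Q(x,a)=\prod_{i=1}^d[x^{(i)}-a,\,x^{(i)}+a]$. For a Borel probability measure $\nu$ on $R^d$ and $0<\delta<1$, put

$$a^\nu_\delta(x)=\min\{a\ge 0:\ \nu(Q(x,a))\ge\delta\}.$$

When $\nu$ is an empirical measure and $\delta=k/n$, this is the distance in the maximum norm from $x$ to its $k$-th nearest neighbor.

Let $\mathcal P$ be the set of probability measures on $R^d$ with a strictly positive $C^\infty$ density. For $\mu\in\mathcal P$ and a nonempty set of levels $\Lambda\subset(0,1)$, let $\mathcal A_\Lambda$ be the class of cubes $A$ with $\mu(A)\in\Lambda$. Zhao (1985) bounded the deviation of the empirical measure from $\mu$ over classes of cubes of small probability. We ask in the opposite direction whether agreement on such a class identifies $\mu$. We say that $\Lambda$ *determines* $\mu$ if $\nu=\mu$ is the only Borel probability measure satisfying

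$$a^\nu_\delta(x)=a^\mu_\delta(x)\quad\text{for all }x\in R^d,\ \delta\in\Lambda. \tag{1}$$

**Theorem 1.**

(a) *Let $d\ge2$. A set $\Lambda\subset(0,2^{-d}]$ determines every $\mu\in\mathcal P$ if and only if it is infinite. Moreover, for every finite $\Lambda\subset(0,1)$ there are distinct $\mu,\nu\in\mathcal P$ satisfying (1).*

(b) *Let $d=1$. A set $\Lambda\subset(0,1/2]$ determines every $\mu\in\mathcal P$ if and only if it is contained in no lattice $h\mathbb Z$, $h>0$.*

(c) *The bound $2^{-d}$ cannot be raised. For $d\ge1$ and $2^{-d}<c<1$, the whole interval $[c,1)$ fails to determine the standard normal distribution.*

Thus two suitable levels serve for all of $\mathcal P$ on the line, while no finite number does in the plane. In Section 4 we show further that a single level determines no member of $\mathcal P$, and that any fewer than $2^{d-1}$ levels fail on a subset of $\mathcal P$ that is dense in total variation.

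The proof rests on the formula expressing the measure of a cube through the values of the distribution function at its $2^d$ corners.

## 2. HISTORICAL NOTES

The nearest neighbor (NN) density estimate of Loftsgaarden and Quesenberry (1965) is usually studied with $k/n\to0$. Devroye and Wagner (1977) proved its strong uniform consistency. For densities of smoothness $\lambda\le2$, Zhao (1985) obtained the uniform rate $(k/n)^{\lambda/(d+\lambda)}$ when $k$ is not too small; see Zhao and Lai (2020) for later results. If $k/n$ has a positive limit, a bias remains. Our question is whether the density can still be recovered from the biased limit.

For cubes of a fixed *side* the answer is easy. The function $x\mapsto\nu(Q(x,a))$ is the convolution of $\nu$ with a kernel whose Fourier transform is nonzero almost everywhere, so one side determines $\nu$. Finitely many sides suffice even without integrability. By the three squares theorem of Berenstein and Taylor (1977), a continuous function on the plane is zero if its integral vanishes over all axis-parallel squares of three pairwise incommensurable sides. For local versions, and for $d+1$ sides in $R^d$, see Berenstein, Gay and Yger (1990) and Gröchenig, Heil and Walnut (2000). These results concern convolution equations. A cube of fixed *probability* changes its side as it moves, in a way that depends on $\mu$, and Theorem 1(a) shows that no theorem of the three squares type holds for such cubes throughout $\mathcal P$.

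The radii $a_\delta^\nu$, usually in the Euclidean norm, also define the distance to a measure of Chazal, Cohen-Steiner and Mérigot (2011), which averages them over the levels below a given mass. Brécheteau (2017, Section 2) asked whether that function determines the measure. She showed that all masses together do so whenever measures are determined by their values on balls, and that one small mass distinguishes uniform distributions on bounded regular open sets of positive reach. Nagy (2021) answered the analogous question for halfspace depth negatively. We know of no earlier work on which sets of levels suffice.

Part (b) of Theorem 1 is essentially the theorem of Fine and Wilf (1965) on functions with two periods, and is included for comparison. The proof for infinite $\Lambda$ adapts the standard uniqueness argument for a hyperbolic Cauchy problem.

Our arguments use the corners of the cube, and we make no claim about Euclidean balls. Also, the measure constructed for a finite $\Lambda$ depends on $\Lambda$. We leave open whether, for $d\ge2$, each $\mu\in\mathcal P$ has some finite determining set of its own.

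## 3. PROOF OF THEOREM 1

**Corners.** For $e\in\{-1,1\}^d$, call $x+ae$ the $e$-corner of $Q(x,a)$, and put $\operatorname{sgn}e=\prod_i e^{(i)}$. Write $\mathbf 1=(1,\dots,1)$. The cubes with $e$-corner $p$ increase to the orthant

$$O_e(p)=\{y:\ e^{(i)}(y^{(i)}-p^{(i)})\le0,\ i=1,\dots,d\}.$$

If a finite signed measure $\sigma$ has distribution function $F$, then

$$\sigma\Big(\prod_i(x^{(i)}-a,\,x^{(i)}+a]\Big)=\sum_e(\operatorname{sgn}e)\,F(x+ae). \tag{2}$$

Let $\mu\in\mathcal P$ have density $f$. Put $M(x,a)=\mu(Q(x,a))$ and $a(x,t)=a_t^\mu(x)$. Since $M$ is smooth and $\partial_aM>0$ for $a>0$, the map $(x,t)\mapsto(x,a(x,t))$ is a diffeomorphism of $R^d\times(0,1)$ onto $R^d\times(0,\infty)$.

The function $a\mapsto M(p-ae,a)$ also has a positive derivative, and it increases from $0$ to $\mu(O_e(p))$. Hence a cube of probability $t$ with $e$-corner $p$ exists exactly when $\mu(O_e(p))>t$. It is then unique, and it depends smoothly on $(p,t)$ by the implicit function theorem. In other words,

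$$\Phi_{e,t}(x)=x+a(x,t)e \tag{3}$$

is a diffeomorphism of $R^d$ onto $\{p:\mu(O_e(p))>t\}$, and both it and its inverse are jointly smooth in the point and in $t$.

For $d\ge2$ all our counterexamples arise as follows. Suppose that $F\in C_c^\infty(R^d)$ is not identically zero and that

$$\sum_e(\operatorname{sgn}e)\,F(x+ae)=0\quad\text{whenever }Q(x,a)\in\mathcal A_\Lambda. \tag{4}$$

For small $\kappa>0$, the function $f+\kappa\,\partial_1\cdots\partial_dF$ is the density of some $\nu\in\mathcal P$, and $\nu-\mu$ has distribution function $\kappa F\not\equiv0$. By (2), $\nu=\mu$ on $\mathcal A_\Lambda$. As $\nu(Q(x,a))$ is strictly increasing in $a$, (1) follows.

**Finite sets of levels.** Let $d\ge2$ and $\Lambda=\{\delta_1<\dots<\delta_r\}\subset(0,1)$. We shall put most of $\mu$ near the diagonal, so that only two corners of a cube matter. A little mass off the diagonal will turn the given levels into odd integer sides.

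The function $\gamma(t)=(1-\delta_1/2)t+\delta_1t^2/2$ is a strictly convex increasing bijection of $[0,1]$. Put $t_i=\gamma^{-1}(\delta_i)$. The polygon through $(0,0)$, the points $(t_i,\delta_i)$ and $(1,1)$ has strictly increasing slopes, the first of which exceeds $1-\delta_1$. These inequalities survive small changes of the $t_i$. We may therefore fix an integer $N$ and odd integers $0<m_1<\dots<m_r<N$ such that they hold with $m_i/N$ in place of $t_i$.

Let $f_0$ be a positive smooth probability density equal to a constant $\theta$ on $[-1,N+1]^d$. For $\tau>0$, let $\ell$ be the piecewise linear function through $(0,0)$, the points $(m_i,\ \delta_i-\tau\theta m_i^d)$ and $(N,1-\tau)$. Write

$$\ell(m)=\alpha m+\sum_{i=1}^r\beta_i(m-m_i)_+ .$$

By continuity at $\tau=0$, we can fix $\tau>0$ so small that

$$\beta_1,\dots,\beta_r>0,\qquad \alpha>\tau,\qquad 1-\alpha N<\delta_1. \tag{5}$$

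Take a smooth probability density $\rho$ supported in $[1/3,2/3]^d$, put $v=(1,0,\dots,0)$, and define

$$f(y)=\tau f_0(y)+\alpha\sum_{l=0}^{N-1}\rho(y-l\mathbf 1)+\sum_{i=1}^r\beta_i\sum_{l=0}^{N-1-m_i}\rho(y-l\mathbf 1-m_iv).$$

Its integral is $\tau+\ell(N)=1$, so it is the density of some $\mu\in\mathcal P$.

Let $U=(-1/4,1/4)^d$. Fix $u\in U$ and write $p_j=j\mathbf 1+u$ for $0\le j\le N$. Consider the cube $[p_j,p_{j+m}]$ with lowest corner $p_j$ and highest corner $p_{j+m}$. For $z\in\mathbb Z^d$, it contains the support of $\rho(\cdot-z)$ if all coordinates of $z$ lie in $[j,j+m-1]$, and misses it otherwise. Since $d\ge2$, it contains $m$ bumps of weight $\alpha$ and $(m-m_i)_+$ bumps of weight $\beta_i$. Its probability is therefore $\ell(m)+\tau\theta m^d$. In particular,

$$\mu([p_j,p_{j+m_i}])=\delta_i,\qquad 0\le j\le N-m_i. \tag{6}$$

The same count gives

$$\mu(O_{-\mathbf 1}(p_j))\le\ell(N-j)+\tau,\qquad \mu(O_{\mathbf 1}(p_j))\le\ell(j)+\tau. \tag{7}$$

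Every bump of weight $\alpha$ lies in one of these two orthants. Hence

$$\mu(O_e(p_j))\le1-\alpha N<\delta_1,\qquad e\ne\pm\mathbf 1. \tag{8}$$

Now take any nonzero $\phi\in C_c^\infty(U)$ and set

$$F(y)=\sum_{j=0}^N(-1)^{(d+1)j}\phi(y-j\mathbf 1).$$

To verify (4), let $A$ be a cube of probability $\delta_i$. We may assume that it has a corner $p_j=j\mathbf 1+u$ with $u\in U$ and $0\le j\le N$, since otherwise every term is zero. By (8), this is its lowest or its highest corner.

For integers $0\le m<m_i$, (5) gives $\ell(m)+\tau\le\ell(m_i)-\alpha+\tau<\delta_i$. So if $p_j$ is the lowest corner, (7) forces $N-j\ge m_i$. Then (6) and the uniqueness noted before (3) give $A=[p_j,p_{j+m_i}]$. If $p_j$ is the highest corner, we get $j\ge m_i$ and $A=[p_{j-m_i},p_j]$ in the same way.

In both cases $A=[p_l,p_{l+m_i}]$ with $0\le l\le N-m_i$. Its other corners have the form $z+u$ with $z\in\mathbb Z^d$ off the diagonal, and $F$ vanishes there. The sum in (4) thus equals

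$$(-1)^{(d+1)l}\phi(u)\{(-1)^d+(-1)^{(d+1)m_i}\},$$

which is zero because $m_i$ is odd. This proves the assertions of (a) about finite sets.

**Infinite sets of levels.** Let $d\ge1$, $\mu\in\mathcal P$, and let $\Lambda$ have an accumulation point $t_0\in[0,2^{-d}]$. From (1) we get

$$\nu(A^\circ)\le\mu(A)\le\nu(A),\qquad A\in\mathcal A_\Lambda, \tag{9}$$

where $A^\circ$ is the interior of $A$. We show that (9) alone implies $\nu=\mu$.

Suppose first that $t_0=0$, and let $g$ be the density of the absolutely continuous part of $\nu$. By Lebesgue's differentiation theorem, $\nu(Q(x,a))/(2a)^d\to g(x)$ for almost every $x$ as $a\to0$. Since $a(x,t)\to0$ as $t\to0$, (9) gives $g\ge f$ almost everywhere. Thus $\nu\ge\mu$, and so $\nu=\mu$.

Now let $t_0>0$. Put $\sigma=\nu-\mu$, and denote the bounded Borel function in (2) by $G(x,a)$. Only countably many hyperplanes perpendicular to a coordinate axis have positive $\nu$-measure. For fixed $\delta$, the maps (3) show that $Q(x,a(x,\delta))$ has a corner on one of them only for a null set of $x$. For all other $x$ its boundary is $\nu$-null. By (9),

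$$G(x,a(x,\delta))=0\quad\text{for almost every }x,\text{ for each }\delta\in\Lambda. \tag{10}$$

For $\psi\in C_c^\infty(R^d\times(0,1))$, put

$$I_\psi(t)=\int G(x,a(x,t))\,\psi(x,t)\,dx .$$

Substituting $p=\Phi_{e,t}(x)$ in the term of (2) indexed by $e$, we get $I_\psi(t)=\int F(p)\tilde\psi(p,t)\,dp$ with $\tilde\psi\in C_c^\infty(R^d\times(0,1))$. Thus $I_\psi$ is smooth, whatever $\nu$ may be. By (10) its zeros accumulate at $t_0$, so all its derivatives vanish there. In particular,

$$|I_\psi(t)|\le C_\psi|t-t_0|^{2^d}. \tag{11}$$

The operator $\partial_a-e\cdot\nabla_x$ annihilates $F(x+ae)$. Hence, as distributions on $R^d\times(0,\infty)$,

$$\mathcal LG=0,\qquad \mathcal L=\prod_e(\partial_a-e\cdot\nabla_x).$$

We claim that $G^+=G\cdot1_{\{M>t_0\}}$ satisfies the same equation:

$$\mathcal LG^+=0. \tag{12}$$

Let $\chi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and put $\chi_\eta=\chi((M-t_0)/\eta)$ for $\eta>0$. For a test function $\varphi$ on $R^d\times(0,\infty)$, Leibniz's rule gives

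$$\mathcal L(\chi_\eta\varphi)=\chi_\eta\mathcal L\varphi+\sum_{j=1}^{2^d}\eta^{-j}\chi^{(j)}\Big(\frac{M-t_0}{\eta}\Big)\varphi_j,$$

where the test functions $\varphi_j$ do not depend on $\eta$. Multiply by $G$ and integrate. The left side gives zero. In the variables $(x,t)$, the $j$-th term of the sum gives

$$\eta^{-j}\int_{t_0}^{t_0+\eta}\chi^{(j)}\Big(\frac{t-t_0}{\eta}\Big)I_{\psi_j}(t)\,dt,\qquad \psi_j(x,t)=\varphi_j(x,a(x,t))\,\partial_ta(x,t).$$

This is $O(\eta)$ by (11). Letting $\eta\to0$ yields $\int G^+\mathcal L\varphi=0$, which is (12).

The function $G^+$ vanishes near each point of $\{a=0\}$. Extended by zero, it therefore satisfies (12) on all of $R^{d+1}$. A distribution annihilated by $\partial_a-e\cdot\nabla_x$ is invariant under translations in the direction $(-e,1)$, so it is zero if its support lies in $\{a\ge0\}$. Removing the factors of $\mathcal L$ one at a time, we find that $G^+=0$ almost everywhere.

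Suppose $M(x,a)>t_0$. We can choose $(x_l,a_l)\to(x,a)$ with $G(x_l,a_l)=0$ and $Q(x,a)\subset Q(x_l,a_l)^\circ$. Dominated convergence then gives $\sigma(Q(x,a))=0$. Letting cubes increase to an orthant, we obtain

$$\sigma(O_e(p))=0\quad\text{for }p\in V_e=\{p:\ \mu(O_e(p))>t_0\}.$$

By inclusion and exclusion, $\sigma$ vanishes on the half-open boxes of the corresponding orientation whose closures lie in the open set $V_e$. Hence its restriction to $V_e$ is zero.

The $2^d$ orthants at a point have total probability one, and $t_0\le2^{-d}$. At a point outside every $V_e$, each of them must have probability exactly $2^{-d}$. Such a point is the coordinatewise median of $\mu$, which is unique. So $\sigma$ is concentrated on at most one point. Its total mass is zero, and therefore $\sigma=0$. Part (a) follows.

**The line.** Let $F_\mu$ and $F_\nu$ be the distribution functions. Suppose $\Lambda\subset h\mathbb Z\cap(0,1)$. Choose a nonzero smooth function $w$ of period $h$ which vanishes near $0$ and near $1$ and has $|w'|<1$. Then $F_\nu=F_\mu+w(F_\mu)$ defines a measure $\nu\in\mathcal P$, different from $\mu$, satisfying (1).

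Suppose instead that $\Lambda\subset(0,1/2]$ lies in no lattice and that (1) holds. Infinite sets have been treated, so we may assume that $\Lambda$ is finite. It then contains $\delta,\delta'$ with irrational ratio. Put $w(t)=F_\nu(F_\mu^{-1}(t))-t$. By (9), $w(t+\delta)=w(t)$ for almost every $t\in(0,1-\delta)$, and likewise for $\delta'$.

Since $\delta+\delta'\le1$, the restriction of $w$ to $(0,\delta+\delta')$ is almost everywhere invariant under rotation by $\delta$ modulo $\delta+\delta'$. This rotation is ergodic. So $w$ is almost everywhere constant on that interval and, by periodicity, on $(0,1)$. As $w$ is right continuous and $w(0+)=0$, we have $w=0$. This proves (b).

**Large levels.** For the standard normal distribution, every orthant at the origin has probability $2^{-d}<c$. All orthants at points of some neighborhood $W$ of the origin then have probability less than $c$. No cube of probability at least $c$ has a corner in $W$, so every nonzero $F\in C_c^\infty(W)$ satisfies (4). The argument following (4) is valid for all $d\ge1$, and (c) is proved. ∎

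## 4. APPLICATIONS

We turn to NN estimates that use a fixed fraction of the sample. If $\mu_n$ is the empirical measure of the first $n$ terms of an i.i.d. sequence with law $\mu$, the estimate considered by Zhao (1985) is

$$\hat f_{n,k}(x)=\frac{k}{n\,\{2a^{\mu_n}_{k/n}(x)\}^d}.$$

Call distinct $\mu,\nu\in\mathcal P$ *confounded at* $\Lambda$ if, whenever $k/n\to\delta\in\Lambda$, the estimates built from $\mu$ and from $\nu$ converge almost surely, uniformly on $R^d$, to the same function.

**Theorem 2.** *Let $\Lambda\subset(0,1)$ be nonempty.*

(a) *If $\Lambda$ has one element, every $\mu\in\mathcal P$ is confounded at $\Lambda$ with some $\nu\in\mathcal P$.*

(b) *If $\Lambda$ has fewer than $2^{d-1}$ elements, the measures $\mu$ confounded at $\Lambda$ with some $\nu$ are dense in $\mathcal P$ in total variation.*

(c) *If $d\ge2$ and $\Lambda$ is finite, some pair is confounded at $\Lambda$. If $\Lambda\cap(0,2^{-d}]$ is infinite, no pair is.*

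We use the inequality of Vapnik and Chervonenkis (1971). For any probability measure $\nu$ with empirical measure $\nu_n$, it gives

$$P\Big\{\sup_A|\nu_n(A)-\nu(A)|>\varepsilon\Big\}\le Cn^Ce^{-n\varepsilon^2/8},$$

where $A$ runs over all cubes and $C$ depends only on $d$. By the Borel–Cantelli lemma, almost surely

$$\sup_A|\nu_n(A)-\nu(A)|\le n^{-1/3}\quad\text{for all large }n. \tag{13}$$

**Lemma 3.** *If $\mu\in\mathcal P$ and $k/n\to\delta\in(0,1)$, then almost surely $\hat f_{n,k}\to\delta/(2a_\delta^\mu)^d$ uniformly on $R^d$.*

*Proof.* Fix a small $\eta>0$. By (13), almost surely

$$a(x,\delta-\eta)\le a_{k/n}^{\mu_n}(x)\le a(x,\delta+\eta)$$

for all large $n$ and all $x$. On $R^d\times[\delta/2,(1+\delta)/2]$ the function $a(x,t)^{-d}$ is continuous and vanishes at infinity. It is therefore bounded and uniformly continuous there, and it remains to let $\eta\to0$. ∎

**Proof of Theorem 2.** By Lemma 3, distinct $\mu,\nu\in\mathcal P$ are confounded exactly when (1) holds. Thus (c) follows from Theorem 1. For $d=1$, (a) follows from the construction on the line with $h=\delta$. In the remaining cases $d\ge2$, and we look for a solution of (4).

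For (a), let $\Lambda=\{\delta\}$ and $p=(-2R,-R,\dots,-R)$. For large $R$ there is a cube of probability $\delta$ with lowest corner $p$. Let $x_0$ be its center and $L$ its side. If $q$ is the $\delta$-quantile of the first marginal of $\mu$, then $L\ge2R+q$.

Put $e=-\mathbf 1$, and let $e'$ differ from $e$ in the second coordinate only. The $e'$-corner $p'$ of this cube has second coordinate at least $R+q$, and its other coordinates are those of $p$. Hence $\mu(O_e(p))$ and $\mu(O_{e'}(p'))$ tend to one as $R\to\infty$. Write $\Phi_e=\Phi_{e,\delta}$. Fix $R$ and a neighborhood $W$ of $x_0$ such that

$$\mu(O_e(\Phi_e(x)))>1-\delta,\qquad \mu(O_{e'}(\Phi_{e'}(x)))>1-\delta,\qquad x\in W. \tag{14}$$

Take a nonzero $\phi\ge0$ in $C_c^\infty(W)$ and put

$$F=\phi\circ\Phi_e^{-1}+\phi\circ\Phi_{e'}^{-1},$$

each term being extended by zero. By (14), a point of $\Phi_e(W)$ can be a corner of a cube of probability $\delta$ only as its $e$-corner, and similarly for $e'$. For the cube centered at any $x$, the sum in (4) is therefore $(\operatorname{sgn}e+\operatorname{sgn}e')\phi(x)=0$. This proves (a).

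For (b), let $\Lambda=\{\delta_1<\dots<\delta_r\}$ with $r<2^{d-1}$. Here we use the corners of one whole face. Let $f_1$ be any smooth probability density supported in some $[-K,K]^d$, and let $0<\tau<\min(\delta_1,1-\delta_r)$. Put $R=4+4r(K+1)$. Let $f_0$ be a positive smooth probability density equal to a constant $\theta$ on $[-3R,3R]^d$. The measures $\mu$ with densities

$$f=(1-\tau)f_1+\tau f_0$$

are dense in $\mathcal P$, so it suffices to solve (4) for each of them.

Write points as $(y,z)\in R\times R^{d-1}$, and let $\|\cdot\|$ be the maximum norm. Let $\Gamma$ be the distribution function of the first marginal of $f_1$. For $y\in J=(-2R-1,-2R+1)$, define $L_i(y)>0$ as the solution of

$$(1-\tau)\Gamma(y+L)+\tau\theta L^d=\delta_i.$$

The left side has a positive derivative in $L$. It is at most $\tau$ when $y+L=-K$, and at least $1-\tau$ when $y+L=K$. So $|y+L_i(y)|<K$, and the functions $q_i=L_i-2R$ are smooth, with $|q_i|\le K+1$ and $q_1<\dots<q_r$.

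For $y\in J$ and $\|u\|\le R/2$, let $A_i(y,u)$ be the cube of side $L_i(y)$ with lowest corner $(y,u-R\mathbf 1)$. It lies in $[-3R,3R]^d$, and its projection on the last $d-1$ coordinates covers $[-K,K]^{d-1}$. Its probability is therefore $\delta_i$. Its corners with first coordinate $y$ are

$$\big(y,\ R(2\omega-\mathbf 1)+u+q_i(y)\omega\big),\qquad \omega\in\{0,1\}^{d-1}.$$

We seek $F$ in the form

$$F(y,z)=\sum_\omega(-1)^{|\omega|}F_\omega\big(y,\ z-R(2\omega-\mathbf 1)\big),$$

where $|\omega|$ is the number of ones in $\omega$, and each $F_\omega$ is smooth with compact support in $J\times\{\|u\|\le R/4\}$. The terms then have disjoint supports.

Consider a point $(y,R(2\omega-\mathbf 1)+w)$ of the support of $F$, where $\|w\|\le R/4$. One orthant at this point contains $[-K,K]^d$, and the others have probability at most $\tau<\delta_1$. Hence the only cube of probability $\delta_i$ with a corner there is $A_i(y,w-q_i(y)\omega)$. Consequently (4) holds provided

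$$\sum_\omega T_{i\omega}F_\omega=0,\quad i=1,\dots,r,\qquad\text{where }(T_{i\omega}\phi)(y,u)=\phi(y,u+q_i(y)\omega). \tag{15}$$

The operators $T_{i\omega}$ commute. As $r<2^{d-1}$, we can choose distinct $\omega_0,\dots,\omega_r$. Take a nonzero $\phi\ge0$ in $C_c^\infty(J\times(-1,1)^{d-1})$, and set

$$F_{\omega_j}=(-1)^j\det\big(T_{i\omega_l}\big)_{1\le i\le r,\ l\ne j}\ \phi,\qquad j=0,\dots,r,$$

with all other $F_\omega$ equal to zero. The supports lie in $\|u\|\le1+r(K+1)=R/4$. The left side of (15) is the expansion of a determinant with a repeated row, so it vanishes.

It remains to see that $F\not\equiv0$. Choose $y$ with $\phi(y,\cdot)\not\equiv0$, and $\xi\in R^{d-1}$ such that the numbers $\xi\cdot\omega_l$ are distinct. Then

$$\int \exp(-\xi\cdot u)F_{\omega_0}(y,u)\,du=\det\big(\exp(q_i(y)\,\xi\cdot\omega_l)\big)_{i,l=1}^r\int \exp(-\xi\cdot u)\phi(y,u)\,du.$$

The last integral is positive. The determinant is nonzero, because a nontrivial linear combination of $r$ distinct real exponentials has at most $r-1$ real zeros. This completes the proof. ∎

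Finally, the deviation studied by Zhao can be used as a test of fit. Given $\mu\in\mathcal P$ and a sample from an arbitrary probability measure $\nu$, reject $\mu$ when

$$\sup_{A\in\mathcal A_\Lambda}|\nu_n(A)-\mu(A)|>n^{-1/3}.$$

**Corollary 4.** *Let $d\ge2$. If $\Lambda\subset(0,2^{-d}]$ is infinite, then almost surely, for all large $n$, the test rejects if and only if $\nu\ne\mu$. If $\Lambda\subset(0,1)$ is finite, there are distinct $\mu,\nu\in\mathcal P$ for which it almost surely accepts for all large $n$.*

*Proof.* By (13), the test eventually accepts if $\nu=\mu$ on $\mathcal A_\Lambda$, and eventually rejects otherwise. Agreement on $\mathcal A_\Lambda$ implies (9), which gives $\nu=\mu$ in the first case. In the second case, take the pair constructed in Section 3. ∎

## REFERENCES

[1] Berenstein, C.A., Gay, R. and Yger, A. (1990). The three squares theorem, a local version. *Analysis and Partial Differential Equations*, Dekker, 35–50.

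[2] Berenstein, C.A. and Taylor, B.A. (1977). The "three squares" theorem for continuous functions. *Arch. Rational Mech. Anal.*, 63, 253–259.

[3] Brécheteau, C. (2017). The DTM-signature for a geometric comparison of metric-measure spaces from samples. arXiv:1702.02838.

[4] Chazal, F., Cohen-Steiner, D. and Mérigot, Q. (2011). Geometric inference for probability measures. *Found. Comput. Math.*, 11, 733–751.

[5] Devroye, L.P. and Wagner, T.J. (1977). The strong uniform consistency of nearest neighbor density estimates. *Ann. Statist.*, 5, 536–540.

[6] Fine, N.J. and Wilf, H.S. (1965). Uniqueness theorems for periodic functions. *Proc. Amer. Math. Soc.*, 16, 109–114.

[7] Gröchenig, K., Heil, C. and Walnut, D. (2000). Nonperiodic sampling and the local three squares theorem. *Ark. Mat.*, 38, 77–92.

[8] Loftsgaarden, D.O. and Quesenberry, C.P. (1965). A nonparametric estimate of a multivariate density function. *Ann. Math. Statist.*, 36, 1049–1051.

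[9] Nagy, S. (2021). Halfspace depth does not characterize probability distributions. *Statist. Papers*, 62, 1135–1139.

[10] Vapnik, V.N. and Chervonenkis, A.Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16, 264–280.

[11] Zhao, L.C. (1985). An inequality concerning the deviation between theoretical and empirical distributions. Technical Report 85-30, Center for Multivariate Analysis, University of Pittsburgh.

[12] Zhao, P. and Lai, L. (2020). Analysis of KNN density estimation. arXiv:2010.00438.

**Key words.** Nearest neighbor density estimate, identifiability, determining class, three squares theorem, uniform deviation.

**Abstract.** We ask which sets of probability levels allow every strictly positive smooth density on $R^d$ to be recovered from its population nearest neighbor radii in the maximum norm. For $d\ge2$ and levels in $(0,2^{-d}]$, they are exactly the infinite sets, and the bound $2^{-d}$ is sharp. On the line, two incommensurable levels in $(0,1/2]$ suffice. Among such densities, a single level identifies none, and fewer than $2^{d-1}$ levels fail on a set that is dense in total variation.
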